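\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{indentfirst}
\usepackage[round]{natbib}
\usepackage[titletoc,title]{appendix}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{problem}{Problem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\MM}{\mathcal{M}}

\begin{document}
\title{\bf Monotone mean-variance policies are minimax for general risk-averse preferences when only two moments are known}
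\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study dynamic investment and reinsurance for an insurer who knows the conditional means and covariances of its risks, and nothing else about their law. We prove that the feedback strategies of the monotone mean-variance (MMV) problem achieve the minimax value for every concave expected utility and every spectral risk measure, apart from one critical value of the market's Sharpe ratio. The theorem extends to monotone law-invariant preferences which are quasi-concave in payoffs and quasi-convex in probabilities. Cone constraints and a risk which cannot be ceded are allowed. The proof embeds an arbitrary law in a martingale with prescribed predictable quadratic variation. The same embedding identifies the concave cash-additive preferences whose optimal value depends on two moments only. Among divergence preferences, the diffusion approximation of the Cram\'er-Lundberg model is exact only for MMV. For nonnegative claims and periodic renewals, the minimax theorem holds if and only if the safety loading is at least the squared coefficient of variation of the claims of one period. Two examples are solved explicitly.
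\end{abstract}

\section{Introduction}

The mean-variance (MV) criterion of \cite{markowitz} became a standard objective of dynamic optimization with \cite{ling} and \cite{zhouli}, and \cite{bauerle} brought it to reinsurance. Its optimal strategy is simple: the exposure to risk is proportional to the gap between a fixed target and the current wealth. Its economic standing is less clear, because the functional $\E X-\frac{\theta}{2}\Var X$ may prefer less wealth to more. \cite{mmrt} removed this defect with the monotone mean-variance (MMV) preference
\begin{equation}\label{mmv}
V_\theta(X)=\inf_{Q\ll P}\Big\{\E^Q X+\frac{1}{2\theta}C(Q\|P)\Big\},\qquad C(Q\|P)=\E^P\Big[\Big(\frac{dQ}{dP}\Big)^2\Big]-1 .
\end{equation}

Much of the later work compares the two criteria in a fully specified model. Their optimal strategies agree for continuous prices \citep{tz,strubli}. In an unconstrained semimartingale market they agree exactly when the variance-optimal martingale measure is nonnegative \citep{cerny}. Upward jumps can separate them \citep{llp}, and \cite{crs} solve the MMV problem for general independent returns. Our starting point is \cite{lgt}, who solve the MMV investment and reinsurance problem in the Cram\'er-Lundberg model. Their feedback strategy involves the claims through two moments only, and they remark that their value equals the value in the diffusion approximation.

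These results justify the strategy for an insurer whose preference is \eqref{mmv}. They leave two questions. Should an insurer with a different preference ever use it? Is the dependence on two moments peculiar to MMV? We answer both. An insurer who knows only two moments should use an MMV strategy under nearly any standard risk-averse preference. The preference affects only the target.

In one period, a reduction of this kind is well known. It goes back to \cite{roy}, and general versions are due to \cite{popescu}, \cite{chz} and \cite{nsfk}. It rests on the fact that every portfolio has a known mean and variance. This is false for dynamic strategies. Under a stop-loss rule, for example, both moments of the terminal wealth depend on the unknown law, and one might expect such rules to improve the worst case. The closest dynamic results that we know treat other problems. \cite{ip} keep the MV objective and make the covariance uncertain, and \cite{nn} treat logarithmic and power utility with uncertain L\'evy characteristics. Affine policies are known to be robustly optimal in certain problems with quadratic costs \citep{nklf}, with affine value functions \citep{mp}, and with convex costs and disturbances confined to intervals \citep{bip}.

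The main results are the following.
\begin{itemize}
\item For a large class of preferences, the best worst-case value of an MMV strategy equals the worst-case value of an insurer who is told the true model (Theorem \ref{th.main}). Equivalently, if a solvency requirement can be met in each model separately, then one MMV strategy meets it in all models (Theorem \ref{th.accept}). The dynamic game reduces to a static maximization over one real number.
\item Every law on $[0,\infty)$ with the right two moments is the law of a state price density in a market with the prescribed local moments (Theorem \ref{th.embed} and Proposition \ref{pr.market}). This gives the exact range of the optimal value of any concave cash-additive preference, and a converse to the remark of \cite{lgt} (Theorems \ref{th.range} and \ref{th.converse}).
\item The main theorem allows jumps of both signs, as is natural for asset prices and for incurred claims subject to revision. For nonnegative claims and periodic renewals we find the exact threshold for its validity (Theorem \ref{th.renewal}). For prudent utilities it also holds within the classical Cram\'er-Lundberg models (Theorem \ref{th.CL}).
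\end{itemize}

Two ingredients have known ancestors. The duality between Sharpe ratios and norms of state price densities is that of \cite{hj}. The two-point case of our embedding is a variant of the parabolic martingale of \cite{emery}, which also appears as the ``pure accumulation'' learning strategy of \cite{zhong}. \cite{sz} study related embeddings under a bound on the rate of learning. Here the terminal law is arbitrary, and the variance rate must equal a given function of the state.

Section 2 describes the preferences and the markets. Section 3 constructs the unfavourable markets, and Section 4 proves the minimax theorem. Section 5 treats the efficient frontier and characterizes MMV. Section 6 deals with nonnegative claims, Section 7 contains the examples, and Section 8 concludes. The embedding is proved in the appendix.

\section{Model setup}

\subsection{Preferences}

Let $\LL=\LL([0,1])$, with norm $\|\cdot\|$, and let $\ZZ=\{Z\in\LL: Z\ge0,\ \E Z=1\}$. A preference is a functional $V:\LL\to[-\infty,\infty)$ which depends only on the law of its argument. It can thus be applied to square-integrable variables on any probability space. We use the same convention for law-invariant subsets of $\LL$.

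\begin{assumption}\label{as.pref}
\emph{(P1)} If $X\le X'$, then $V(X)\le V(X')$.

\noindent\emph{(P2)} The sets $A_v=\{X:V(X)\ge v\}$, $v\in\R$, are closed and convex.

\noindent\emph{(P3)} If the law of $X$ is a mixture of the laws of $X_1$ and $X_2$, then $V(X)\le\max\{V(X_1),V(X_2)\}$.
\end{assumption}

Condition (P3) says that a coin toss between two prospects is not better than both. It holds whenever $V$ is convex as a function of the law. Let $U$ be nondecreasing, concave and upper semicontinuous, let $q_X$ be the quantile function of $X$, and let $\phi\in\ZZ$ be nonincreasing. The assumption covers
\begin{itemize}
\item expected utility $\E U(X)$;
\item finite optimized certainty equivalents $\sup_m\{m+\E U(X-m)\}$ \citep{bt}, which include $V_\theta$;
\item spectral criteria $\int_0^1q_X(u)\phi(u)\,du$, which include the negative of expected shortfall;
\item rank-dependent utility $\int_0^1U(q_X(u))\phi(u)\,du$.
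\end{itemize}

\begin{definition}
An acceptance set is a nonempty, closed, convex, law-invariant set $A\ne\LL$ with $A+\LL_+\subset A$. It has property \emph{(M)} if a mixture of two laws outside $A$ is outside $A$. We put
\[
g_A(Z)=\inf_{X\in A}\E[ZX],\qquad \eta(A)=\sup\{\|Z\|:Z\in\ZZ,\ g_A(Z)>-\infty\}.
\]
\end{definition}

Under Assumption \ref{as.pref}, each $A_v$ other than $\emptyset$ and $\LL$ is an acceptance set with property (M).

\subsection{Financial market and insurance market}

The insurer knows a horizon $T$, an initial wealth $x\in\R$, a closed convex cone $K\subset\R^d$, and bounded deterministic Borel functions $b(t)\in\R^d$, $\Sigma(t)\in\R^{d\times d}$ and $\delta(t)\ge0$. The matrices $\Sigma(t)$ are symmetric and uniformly positive definite.

\begin{definition}
A model $\MM$ is a filtered probability space satisfying the usual conditions, with square-integrable martingales $M$ in $\R^d$ and $L$ in $\R$, null at zero, such that
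\[
d\langle M\rangle=\Sigma\,dt,\qquad d\langle L\rangle=\delta\,dt,\qquad \langle M,L\rangle=0 .
\]
A strategy $\pi$ is admissible, written $\pi\in\mathcal A(\MM)$, if it is predictable and $K$-valued and $\E\int_0^T|\pi|^2dt<\infty$. Its wealth process is
\[
X^\pi(t)=x+\int_0^t\pi(s)^\top\big(b(s)\,ds+dM(s)\big)+L(t).
\]
\end{definition}

The coordinates of $\pi$ are investments and retention levels. The martingale $L$ is a risk which cannot be ceded, and it may vanish. No independence or Markov property is assumed.

Let $k(t)$ maximize $2\pi^\top b(t)-\pi^\top\Sigma(t)\pi$ over $K$. It is bounded and Borel, and the first-order conditions give
\begin{equation}\label{foc}
\pi^\top(b-\Sigma k)\le0\quad(\pi\in K),\qquad \rho:=k^\top b=k^\top\Sigma k .
\end{equation}
We assume throughout that $\rho(t)>0$ for all $t$, and we set
\[
\Lambda(t)=e^{\int_t^T\rho(s)ds},\qquad H=\sqrt{\Lambda(0)},\qquad \Gamma=\int_0^T\frac{\delta(t)}{\Lambda(t)}\,dt .
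\]

\begin{definition}
The MMV strategy with target $c\ge x$ is the feedback
\begin{equation}\label{feedback}
\pi^c(t)=k(t)\big(c-X(t-)\big)^+ .
\end{equation}
Its wealth process is denoted by $X^c$.
\end{definition}

The feedback is Lipschitz. In every model, $X^c$ is therefore uniquely defined, $\sup_t|X^c(t)|$ is square integrable, and $\pi^c$ is admissible.

\begin{remark}
In \cite{lgt} the stock has drift $\mu$ and volatility $\sigma$, the interest rate is $r_0$, the reinsurer's loading is $\kappa_r$, and the claims have mean rate $\mu_0$ and variance rate $\sigma_0^2$. Express all amounts in money of time $T$, and include the deterministic premium flow in $x$. Their market is then one of our models, with
\[
K=\R\times\R_+,\qquad b=(\mu-r_0,\ \kappa_r\mu_0)^\top,\qquad\Sigma=\operatorname{diag}(\sigma^2,\sigma_0^2),\qquad\delta=0 .
\]
Their optimal strategy for $V_\theta$ is \eqref{feedback} with $c=x+H^2/\theta$.
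\end{remark}

\begin{problem}{\bf (R)}
Choose a rule which assigns an admissible strategy $\pi$ to each model, using only the observed history, so as to maximize $\inf_{\MM}V(X^\pi(T))$.
\end{problem}

We exclude a borderline case.

\begin{assumption}\label{as.crit}
The set of levels $v$ for which $A_v$ is an acceptance set with $\eta(A_v)=H$ has empty interior.
\end{assumption}

For concave $V$, and so for all the examples above, this excludes at most one value of $H$. Indeed, let $v<v'<V(X_0)$ and $a=(V(X_0)-v)/(V(X_0)-v')$. Concavity gives $A_{v'}\subset A_v\subset X_0+a(A_{v'}-X_0)$, so $\eta(A_v)$ is the same for all $v<\sup V$. It equals $\|\phi\|$ for a spectral criterion. It is infinite for MMV and for expected utility with $U'(-\infty)=\infty$, and then nothing is excluded.

\section{Auxiliary martingales}

The unfavourable models are built from the following result, which is proved in the appendix.

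\begin{theorem}{\bf (embedding)}\label{th.embed}
Let $\gamma\ge0$ be a bounded Borel function on $[0,T]$. Let $\mu$ be a law on $[0,\infty)$ with mean $1$ and second moment $H^2+\int_0^T\Lambda\gamma^2dt$. Then there is a nonnegative square-integrable martingale $Y$ such that
\begin{equation}\label{bracket}
Y(0)=1,\qquad Y(T)\sim\mu,\qquad d\langle Y\rangle=\big(\rho(t)Y(t-)^2+\gamma(t)^2\big)dt .
\end{equation}
If $\mu$ has finite support, $Y$ can be chosen with two further properties.

\noindent\emph{(i)} For every function $f$ there is a bounded predictable $h$ with $f(Y(T))=\E f(Y(T))+\int_0^Th\,dY$.

\noindent\emph{(ii)} $d[Y]=d\langle Y\rangle+J\,dY$, where $J$ is predictable and $Y_-+J$ lies in the convex hull of the support of $\mu$.
\end{theorem}

The two moment conditions are also necessary for \eqref{bracket}. Define
\begin{equation}\label{Br}
B(\eta)=x-\sqrt{\Gamma(\eta^2-H^2)}\quad(\eta\ge H),\qquad r(c)=\sqrt{(c-x)^2/H^2+\Gamma}\quad(c\ge x).
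\end{equation}

\begin{proposition}\label{pr.market}
Let $Z\in\ZZ$ with $\|Z\|\ge H$. There is a model $\MM_Z$ carrying a variable $Y(T)$ with the law of $Z$ such that
\[
\E[Y(T)X^\pi(T)]\le B(\|Z\|)\qquad\text{for all }\pi\in\mathcal A(\MM_Z).
\]
\end{proposition}

\begin{proof}
If $\Gamma>0$, let $\gamma=a\sqrt\delta/\Lambda$, where $a\ge0$ and $a^2\Gamma=\|Z\|^2-H^2$. If $\Gamma=0$, let $\gamma$ be the constant for which the first identity below holds. In both cases
\[
\int_0^T\Lambda\gamma^2dt=\|Z\|^2-H^2,\qquad\int_0^T\gamma\sqrt\delta\,dt=\sqrt{\Gamma(\|Z\|^2-H^2)} .
\]
Take $Y$ from Theorem \ref{th.embed} for the law of $Z$, and adjoin an independent Brownian motion $W$ in $\R^{d+1}$. Let $\zeta=(Y_-\Sigma^{1/2}k,\gamma)\in\R^{d+1}$, so that $d\langle Y\rangle=|\zeta|^2dt$. Put $\zeta^\dagger=\zeta/|\zeta|^2$ if $\zeta\neq0$ and $\zeta^\dagger=0$ otherwise, and define
\[
dN=-\zeta^\dagger dY+(I-\zeta^\dagger\zeta^\top)\,dW,\qquad N(0)=0 .
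\]
The matrix $\zeta^\dagger\zeta^\top$ is the orthogonal projection on $\R\zeta$. Hence $d\langle N\rangle=I\,dt$ and $\zeta^\top dN=-1_{\{\zeta\ne0\}}dY=-dY$.

Set $dM=\Sigma^{1/2}d(N_1,\dots,N_d)^\top$ and $dL=\sqrt\delta\,dN_{d+1}$. This is a model, and
\[
d\langle M,Y\rangle=-Y_-\Sigma k\,dt,\qquad d\langle L,Y\rangle=-\gamma\sqrt\delta\,dt .
\]
All the martingales involved are square integrable, so
\begin{equation}\label{budget}
\E[Y(T)X^\pi(T)]=x+\E\int_0^TY\pi^\top(b-\Sigma k)\,dt-\int_0^T\gamma\sqrt\delta\,dt .
\end{equation}
The middle term is nonpositive by \eqref{foc}.
\end{proof}

\section{Optimal strategies}

Define the static quantities
\begin{equation}\label{Phi}
\Psi(c)=\inf\big\{V(\xi):\xi\in\LL,\ \|\xi-c\|\le r(c)\big\},\qquad\Phi=\sup_{c\ge x}\Psi(c).
\end{equation}

\begin{theorem}{\bf (minimax theorem)}\label{th.main}
Under Assumptions \ref{as.pref} and \ref{as.crit},
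\begin{equation}\label{minimax}
\sup_{c\ge x}\ \inf_{\MM}V(X^c(T))=\inf_{\MM}\ \sup_{\pi\in\mathcal A(\MM)}V(X^\pi(T))=\Phi .
\end{equation}
Thus $\Phi$ is the value of Problem {\bf (R)}, and $\pi^c$ is optimal whenever $c$ maximizes $\Psi$. A maximizer exists if $\eta(A_v)>H$ for some $v<\Phi$.
\end{theorem}

We derive it from a statement about a single solvency requirement.

\begin{theorem}\label{th.accept}
Let $A$ be an acceptance set with property \emph{(M)} and $\eta(A)\ne H$. The following statements are equivalent.

\noindent\emph{(a)} In every model there is an admissible $\pi$ with $X^\pi(T)\in A$.

\noindent\emph{(b)} $g_A(Z)\le B(\|Z\|)$ for all $Z\in\ZZ$ with $\|Z\|\ge H$.

\noindent\emph{(c)} For some $c\ge x$, the set $A$ contains the ball $\{\xi:\|\xi-c\|\le r(c)\}$.

\noindent\emph{(d)} For some $c\ge x$, we have $X^c(T)\in A$ in every model.
\end{theorem}

The proofs use three lemmas. The first says what an MMV strategy guarantees.

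\begin{lemma}\label{le.guarantee}
In every model, $\|(c-X^c(T))^+\|\le r(c)$.
\end{lemma}

\begin{proof}
The gap $G=c-X^c$ satisfies $dG=-G_-^+(\rho\,dt+k^\top dM)-dL$. For real $y,z$ we have $((y+z)^+)^2\le(y^+)^2+2y^+z+z^2$. Summing over a partition of $[s,t]$ and letting its mesh tend to zero gives
\[
(G(t)^+)^2\le(G(s)^+)^2+2\int_s^tG_-^+\,dG+[G](t)-[G](s).
\]
The local martingale part of the integral is a martingale, because $\sup|G|$ and the martingale part of $G$ are square integrable. Hence the continuous function $f(t)=\E(G(t)^+)^2$ satisfies
\[
f(t)-f(s)\le\int_s^t\big(-2\rho f+\rho f+\delta\big)\,du\qquad(s\le t).
\]
Therefore $d(f/\Lambda)\le(\delta/\Lambda)\,dt$, and $f(T)\le(c-x)^2/H^2+\Gamma$.
\end{proof}

For an acceptance set $A$, write $g=g_A$ and
\[
\beta(\eta)=\sup\{g(Z):Z\in\ZZ,\ \|Z\|\ge\eta\},\qquad\eta\ge1 .
\]
The function $g$ is concave and upper semicontinuous, and $\beta$ is nonincreasing.

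\begin{lemma}\label{le.basic}
\emph{(i)} $X\in A$ if and only if $\E[ZX]\ge g(Z)$ for all $Z\in\ZZ$.

\noindent\emph{(ii)} Let $X'$ and $Z'$ be defined on any probability space. If $X'\in A$ and $Z'$ has the law of $Z\in\ZZ$, then $\E[Z'X']\ge g(Z)$.

\noindent\emph{(iii)} $\beta(1)=g(1)$ is finite, and $\beta(\eta)=\sup\{g(Z):Z\in\ZZ,\ \|Z\|=\eta\}$.
\end{lemma}

\begin{proof}
Statement (i) is the Hahn-Banach theorem. The separating functionals are nonnegative because $A+\LL_+\subset A$.

For (ii), write $Z=q_Z(\omega)$ with $\omega$ uniform on $(0,1)$. Then $X=q_{X'}(1-\omega)$ belongs to $A$, and $\E[ZX]\le\E[Z'X']$ by the Hardy-Littlewood inequality.

For (iii), let $X\in A$. Averages of independent copies of $X$ lie in $A$ and converge in $\LL$ to $\E X$. So the constant $\E X$ is in $A$, and $g(Z)\le\E X$. Thus $g(Z)\le g(1)<\infty$ for all $Z$. By (i) and $A\ne\LL$, also $g(1)>-\infty$. Concavity now gives $g(1+t(Z-1))\ge g(Z)$ for $t\in[0,1]$, and the norms of these densities fill the interval $[1,\|Z\|]$.
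\end{proof}

The constraint in the definition of $\beta$ is not convex. The next lemma is the only place where property (M) is needed.

\begin{lemma}\label{le.concave}
If $A$ has property \emph{(M)}, then $\beta$ is concave.
\end{lemma}

\begin{proof}
Let $Z_1,Z_2\in\ZZ$ have finite values $g_i=g(Z_i)$, and let $w_0\in(0,1)$. It suffices to find $Z\in\ZZ$ with
\begin{equation}\label{goal}
g(Z)\ge w_0g_1+(1-w_0)g_2,\qquad\|Z\|\ge w_0\|Z_1\|+(1-w_0)\|Z_2\| .
\end{equation}
For $p\in(0,1)$ and $w\in[0,1]$, define $Z_{p,w}\in\ZZ$ by
\[
Z_{p,w}(u)=\frac wpZ_1\Big(\frac up\Big)\quad(u<p),\qquad Z_{p,w}(u)=\frac{1-w}{1-p}Z_2\Big(\frac{u-p}{1-p}\Big)\quad(u\ge p).
\]
The map $(p,w)\mapsto Z_{p,w}$ is continuous into $\LL$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{norm}
\|Z_{p,w}\|^2=\frac{w^2\|Z_1\|^2}{p}+\frac{(1-w)^2\|Z_2\|^2}{1-p}\ge\big(w\|Z_1\|+(1-w)\|Z_2\|\big)^2 .
\end{equation}
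Let $I(p)=\{w\in[0,1]:g(Z_{p,w})\ge wg_1+(1-w)g_2\}$. Since $g$ is concave and upper semicontinuous, $I(p)$ is an interval and the graph of $I$ is closed in $(0,1)\times[0,1]$.

We claim that $I(p)\ne\emptyset$. For $X\in A$, put $X_1(u)=X(pu)$ and $X_2(u)=X(p+(1-p)u)$. The law of $X$ is a mixture of their laws, so one of them lies in $A$ by (M). The convex set
\[
\big\{(\E[Z_1X_1],\E[Z_2X_2]):X\in A\big\}
\]
therefore misses the open quadrant $\{y_1<g_1,\ y_2<g_2\}$. A separating line gives $w\in[0,1]$ with
\[
\E[Z_{p,w}X]=w\E[Z_1X_1]+(1-w)\E[Z_2X_2]\ge wg_1+(1-w)g_2\qquad(X\in A).
\]
This proves the claim.

Let $O_+$ be the set of $p$ for which $I(p)$ meets $[w_0,1]$, and let $O_-$ be the set of $p$ for which it meets $[0,w_0]$. These sets are closed in $(0,1)$ and cover it. If both are nonempty, they have a common point $p$. Then $w_0\in I(p)$, and $Z_{p,w_0}$ satisfies \eqref{goal} by \eqref{norm}.

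Otherwise, by symmetry, we may assume $O_+=(0,1)$. Choose $w\in I(p)$ with $w\ge w_0$, and put
\[
Z=\frac{w_0}{w}Z_{p,w}+\Big(1-\frac{w_0}{w}\Big)Z_2 .
\]
Concavity of $g$ gives the first inequality in \eqref{goal}. The second holds for small $p$, because $\|Z\|\ge w_0\|Z_1\|/\sqrt p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.accept}]
(a)$\Rightarrow$(b). Apply (a) in the model $\MM_Z$ of Proposition \ref{pr.market}, and use Lemma \ref{le.basic}(ii).

(b)$\Rightarrow$(c). By Lemma \ref{le.basic}(iii), $\beta\le B$ on $[H,\infty)$. The function $B$ is convex, and $\beta$ is concave by Lemma \ref{le.concave}. Moreover $\beta$ is finite on $[1,\eta(A))$ and equals $-\infty$ beyond $\eta(A)$. We claim that there are real numbers $c_0,r$ with
\begin{equation}\label{sandwich}
\beta(\eta)\le c_0-r\eta\quad(\eta\ge1),\qquad c_0-r\eta\le B(\eta)\quad(\eta\ge H).
\end{equation}
If $\eta(A)>H$, separate the hypograph of $\beta$ from the interior of the epigraph of $B$. The separating line is not vertical, since both functions are finite on $(H,\eta(A))$. If $\eta(A)<H$, take $c_0=\beta(1)+r\eta(A)$ with $r>0$. The first inequality is then clear. The second holds for large $r$, because $B(\eta)\ge x-\sqrt\Gamma\,\eta$.

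The second inequality in \eqref{sandwich} forces $r\ge\sqrt\Gamma$. Substituting $\eta=H\cosh t$ in it gives
\[
c_0\le x+H\inf_{t\ge0}\big(r\cosh t-\sqrt\Gamma\sinh t\big)=x+H\sqrt{r^2-\Gamma}=:c .
\]
Then $c\ge x$ and $r(c)=r$. If $\|\xi-c\|\le r$ and $Z\in\ZZ$, we obtain
\[
\E[Z\xi]\ge c-r\|Z\|\ge\beta(\|Z\|)\ge g(Z).
\]
So $\xi\in A$ by Lemma \ref{le.basic}(i).

(c)$\Rightarrow$(d). By Lemma \ref{le.guarantee}, $X^c(T)\wedge c$ lies in the ball, and $X^c(T)$ dominates it.

(d)$\Rightarrow$(a) is immediate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.main}]
Lemma \ref{le.guarantee} and (P1) give $V(X^c(T))\ge\Psi(c)$ in every model. Hence
\[
\Phi\le\sup_c\inf_\MM V(X^c(T))\le\inf_\MM\sup_\pi V(X^\pi(T))=:\Phi^\sharp .
\]
Let $v<\Phi^\sharp$ lie outside the exceptional set of Assumption \ref{as.crit}. Then $A_v$ satisfies (a). Either $A_v=\LL$ or Theorem \ref{th.accept} applies, and in both cases (c) holds. So $\Phi\ge v$. Such levels are dense below $\Phi^\sharp$, which proves \eqref{minimax}.

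The function $\Psi(c)=\inf_{\|\xi\|\le1}V(c+r(c)\xi)$ is upper semicontinuous. Suppose that $v<\Phi$, $\|Z\|>H$ and $g_{A_v}(Z)>-\infty$. If $\Psi(c)\ge v$, then
\[
g_{A_v}(Z)\le c-r(c)\|Z\|\le c-(c-x)\|Z\|/H .
\]
So the nonempty set $\{\Psi\ge v\}$ is compact, and $\Psi$ attains its maximum.
\end{proof}

\begin{remark}
For $V=V_\theta$ we have $\Psi(c)=\inf_{\eta\ge1}\{c-r(c)\eta+(\eta^2-1)/(2\theta)\}$. Its maximizer is $c=x+H^2/\theta$, and $\Phi=x+(H^2-1)/(2\theta)-\theta\Gamma/2$. When $\delta=0$, these are the strategy and the value of \cite{lgt}. At the other extreme, let $V(X)=\E U(X)$ with $U(y)/y^2\to-\infty$ as $y\to-\infty$. Then $\Psi(c)=-\infty$ whenever $r(c)>0$. As in the static theory, two moments are too little information for such an insurer to accept any risk.
\end{remark}

\section{Efficient frontier and characterization of MMV}

In this section $\delta=0$. The MV efficient frontier is then the line $\E X=x+S\sqrt{\Var X}$, where $S=\sqrt{H^2-1}$. Problem {\bf (R)} amounts to choosing a point on it.

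\begin{corollary}
Under Assumptions \ref{as.pref} and \ref{as.crit},
\[
\Phi=\sup_{s\ge0}\ \inf\{V(\xi):\E\xi=x+Ss,\ \Var\xi=s^2\}.
\]
\end{corollary}

\begin{proof}
Put $c=x+sH^2/S$. Every $\xi$ with these moments satisfies $\|\xi-c\|=r(c)$, so the right side is at least $\Phi$. Conversely, suppose that $A_v$ contains all such $\xi$ for some $s$. If $Z\in\ZZ$ and $\|Z\|=H$, then $\xi=x+Ss-s(Z-1)/S$ is one of them, and $\E[Z\xi]=x$. By Lemma \ref{le.basic}(iii), statement (b) of Theorem \ref{th.accept} holds. So $\Phi\ge v$ unless $v$ is exceptional, and the result follows.
\end{proof}

We turn to an insurer who knows the model. For the rest of the section let $K=\R^d$. Let $V$ be finite, continuous, concave and monotone, with $V(0)=0$ and $V(X+m)=V(X)+m$ for $m\in\R$. We do not assume (P3). Put
\[
\alpha(Z)=\sup_{X\in\LL}\{V(X)-\E[ZX]\}=-g_{A_0}(Z),\qquad\Phi(\MM)=\sup_{\pi\in\mathcal A(\MM)}V(X^\pi(T)).
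\]
By Lemma \ref{le.basic}, the penalty $\alpha$ is law-invariant and $V(X)=\inf_{Z\in\ZZ}\{\E[ZX]+\alpha(Z)\}$.

Call a model \emph{regular} if $k^\top\Delta M\le1$, so that $X^c$ never jumps over its target. The Cram\'er-Lundberg model and its diffusion approximation are regular.

\begin{theorem}{\bf (range of the value)}\label{th.range}
We have
\[
\inf_{\MM\ \mathrm{regular}}\Phi(\MM)=x+\inf_{Z\in\ZZ,\,\|Z\|=H}\alpha(Z),\qquad\sup_{\MM\ \mathrm{regular}}\Phi(\MM)=x+\sup_{Z\in\ZZ,\,\|Z\|=H}\alpha(Z).
\]
Consequently, the value is the same in all regular models, for every choice of $b$ and $\Sigma$, if and only if $\alpha(dQ/dP)$ is a function of $C(Q\|P)$.
\end{theorem}

\begin{proof}
\emph{Step 1.} We have $V(\E[X|Z])\ge V(X)$, because averages of copies of $X$ that are conditionally independent given $Z$ converge in $\LL$ to $\E[X|Z]$. So the supremum defining $\alpha(Z)$ may be restricted to functions of $Z$.

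\emph{Step 2.} In a regular model, the solution of $dY=-Y_-k^\top dM$, $Y(0)=1$, is nonnegative, and $\|Y(T)\|=H$. As in \eqref{budget}, $\E[Y(T)X^\pi(T)]=x$. Hence
\begin{equation}\label{upper}
\Phi(\MM)\le x+\alpha(Y(T)).
\end{equation}
If $\|Z\|=H$, the model $\MM_Z$ is built with $\gamma=0$, and $k^\top\Delta M=-1_{\{Y_->0\}}\Delta Y/Y_-\le1$. It is thus regular, and $\Phi(\MM_Z)\le x+\alpha(Z)$.

\emph{Step 3.} Suppose $\Phi(\MM)<\infty$. In the $\LL$ space of the model, separate the open convex set $\{V>\Phi(\MM)\}$ from the affine space of terminal wealths. This gives a density $Z'$ with $\E[Z'X^\pi(T)]=x$ for all $\pi$, and with $\E[Z'X]\ge x$ whenever $V(X)>\Phi(\MM)$. Cash additivity and Step 1 yield
\begin{equation}\label{lower}
\Phi(\MM)\ge x+\alpha(Z').
\end{equation}
For $c>x$, Lemma \ref{le.guarantee} gives $c-x=\E[Z'(c-X^c(T))]\le\|Z'\|(c-x)/H$. So $\|Z'\|\ge H$. Together with Step 2 and Lemma \ref{le.basic}(iii), this proves the first formula.

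\emph{Step 4.} Let $\|Z\|=H$, and let $Z$ take finitely many values, all positive. Build $\MM_Z$ from a martingale $Y$ with properties (i) and (ii) of Theorem \ref{th.embed}. Suppose that $\E[Zf(Z)]=x$, and write $Y(T)f(Y(T))=x+\int_0^Th\,dY$. Use the feedback $\pi=ak$ with
\[
a=\frac{(X_--h)Y_-}{Y_-+J},\qquad\text{so that}\qquad dX=a\Big(\rho\,dt-\frac{dY}{Y_-}\Big).
\]
This is a linear equation with bounded coefficients. Since $d[Y]=\rho Y_-^2dt+J\,dY$,
\[
d(XY)=X_-dY+a\rho Y_-dt-a\,dY-\frac{a}{Y_-}d[Y]=\Big(X_--a\frac{Y_-+J}{Y_-}\Big)dY=h\,dY .
\]
Thus $X$ and $\pi$ are bounded, and $X(T)=f(Y(T))$. By Step 1 and cash additivity, $\Phi(\MM_Z)=x+\alpha(Z)$.

By Lemma \ref{le.approx} and the lower semicontinuity of $\alpha$, the supremum of $\alpha$ over these $Z$ equals its supremum over all densities of norm $H$. With \eqref{upper}, this proves the second formula. The last assertion follows because $H$ ranges over $(1,\infty)$.
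\end{proof}

For divergence preferences, the classical models already single out MMV.

\begin{theorem}\label{th.converse}
Let $\alpha(Z)=\E\varphi(Z)$, where $\varphi:[0,\infty)\to\R$ is continuous and convex with $\varphi(1)=0$. Consider reinsurance without a stock, with $K=\R$. Suppose that in every Cram\'er-Lundberg model the value is finite and equals the value in the diffusion approximation. Then $V=V_\theta$ for some $\theta>0$.
\end{theorem}

\begin{proof}
Let $M$ be a multiple of a Brownian motion or of a compensated Poisson process, in its own filtration. Represent the density of Step 3 by $Z'(t)=\E[Z'|\mathcal F_t]=1+\int_0^t\chi\,dM$. Then $\E\int_0^T\pi(Z'b+\Sigma\chi)\,dt=0$ for all $\pi$, so $\chi=-kZ'_-$ and $Z'=Y(T)$. By \eqref{upper} and \eqref{lower}, the value is $x+\E\varphi(Y(T))$. In the diffusion model this depends only on $\rho T$.

Take claims of constant size and the loading $\kappa_r=a$. Let $N$ be the number of claims, which is Poisson with mean $\lambda$. Then $\rho T=\lambda a^2$ and $Y(T)=Z_{a,\lambda}:=(1+a)^Ne^{-a\lambda}$. The hypothesis gives a finite function $F$ with
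\[
\E\varphi(Z_{a,\lambda})=F(\lambda a^2)\qquad(a,\lambda>0).
\]
Subtract a multiple of $z-1$ from $\varphi$ so that its left derivative at $1$ vanishes. This does not change $\alpha$. Now $\varphi\ge0$, and $\varphi$ is nondecreasing on $[1,\infty)$.

Let $\lambda\downarrow0$ with $a$ fixed. The event $N=0$ contributes $o(\lambda)$ to the expectation, and $N=1$ contributes $\lambda\varphi(1+a)+o(\lambda)$. The rest is at most $\sum_{n\ge2}\lambda^n\varphi((1+a)^n)/n!$. This is $O(\lambda^2)$, since finiteness of the expectation for a larger loading makes the series converge. Hence $\varphi(1+a)=\kappa a^2$ for all $a>0$, where $\kappa=\lim_{s\downarrow0}F(s)/s$.

The function $\varphi_0(z)=\varphi(z)-\kappa(z-1)^2$ vanishes on $[1,\infty)$. Since $\Var Z_{a,\lambda}=e^{\lambda a^2}-1$, the expectation $\E\varphi_0(Z_{a,\lambda})$ also depends only on $\lambda a^2$. When $(1+a)e^{-a\lambda}\ge1$, it equals $e^{-\lambda}\varphi_0(e^{-a\lambda})$. Letting $a\to\infty$ with $\lambda a^2$ fixed shows that it is always zero. Given $z\in(0,1)$, take $a=1/z$ and $a\lambda=-\log z$ to obtain $\varphi_0(z)=0$. Thus $\alpha(Z)=\kappa\Var Z$, and $\kappa>0$ because $V$ is finite.
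\end{proof}

\section{Nonnegative claims}

We now give the insurer the further information that claims are nonnegative. There is no stock, $\delta=0$, and the retention $u$ is nonnegative. Put $k=\kappa_r\mu_0/\sigma_0^2$ and $\rho=k^2\sigma_0^2$, where $\kappa_r,\mu_0,\sigma_0>0$.

\subsection{Periodic renewals}

A renewal model is a filtered space with adapted claims $S_1,\dots,S_n\ge0$, where $S_j$ has mean $\mu_0$ and variance $\sigma_0^2$ given $\mathcal F_{j-1}$. The wealth is
\[
X_j=X_{j-1}+u_jR_j,\qquad R_j=(1+\kappa_r)\mu_0-S_j,\qquad X_0=x,
\]
with $u_j\ge0$ square integrable and $\mathcal F_{j-1}$-measurable. Here $H^2=(1+\rho)^n$ and $\Gamma=0$, and the MMV strategy is $u_j^c=k(c-X_{j-1})^+/(1+\rho)$.

\begin{theorem}{\bf (sharp threshold)}\label{th.renewal}
\emph{(i)} If $\kappa_r\ge\sigma_0^2/\mu_0^2$, then Theorems \ref{th.main} and \ref{th.accept} hold for the class of renewal models.

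\noindent\emph{(ii)} Let $\kappa_r<\sigma_0^2/\mu_0^2$, $n\ge2$, $x<0$ and $V(X)=-\E X^-$. Then some feedback has a worst-case value strictly greater than $\sup_c\inf_\MM V(X_n^c)$.
\end{theorem}

\begin{proof}
Let $D_j=1+k(S_j-\mu_0)$. It has conditional mean $1$ and conditional second moment $1+\rho$. Under the MMV strategy,
\begin{equation}\label{gap}
(c-X_j^c)^+=(c-X^c_{j-1})^+D_j^+/(1+\rho).
\end{equation}
So Lemma \ref{le.guarantee} remains true.

(i) Let $Z\in\ZZ$ with $\|Z\|=H$. Apply Theorem \ref{th.embed} with $T=n$, $\gamma=0$ and the constant rate $\log(1+\rho)$ in place of $\rho(t)$. Then $Y_j=Y(j)$ satisfies $\E[Y_j^2|\mathcal F_{j-1}]=(1+\rho)Y_{j-1}^2$. On $\{Y_{j-1}>0\}$ put
\[
S_j=\mu_0+\frac1k\Big(\frac{Y_j}{Y_{j-1}}-1\Big).
\]
On $\{Y_{j-1}=0\}$ use a new independent nonnegative variable with mean $\mu_0$ and variance $\sigma_0^2$. The conditional moments are correct. The claims are nonnegative, because the hypothesis says that $k\mu_0\ge1$. Moreover
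\[
\E[Y_jR_j|\mathcal F_{j-1}]=Y_{j-1}(\kappa_r\mu_0-\rho/k)=0,
\]
so $\E[Y_nX_n]=x$ for all strategies. This proves (a)$\Rightarrow$(b) for $\|Z\|=H$, and Lemma \ref{le.basic}(iii) extends it to $\|Z\|\ge H$. The rest of Section 4 is unchanged.

(ii) The feedback $u_j=X_{j-1}^-/((1+\kappa_r)\mu_0)$ gives $X_j=X_{j-1}S_j/((1+\kappa_r)\mu_0)\le0$. Hence $\E X_n^-=|x|(1+\kappa_r)^{-n}$ in every model.

Now take independent claims with the two values $0$ and $\mu_0+\sigma_0^2/\mu_0$. The factors $D_j$ take the values $1-k\mu_0>0$ and $1+\kappa_r$. Let $Z=D_1\cdots D_n$. By \eqref{gap}, $X^c_n=c-(c-x)Z/H^2$, and so $\E[ZX_n^c]=x$. Therefore
\[
\E(X_n^c)^-\ge(1+\kappa_r)^{-n}\,\E[Z(X_n^c)^-]\ge|x|(1+\kappa_r)^{-n}.
\]
Equality throughout would force $X_n^c=0$ wherever $Z$ is not maximal. The affine function $X_n^c$ of $Z$ would then vanish at $n\ge2$ points, which contradicts $\E[ZX_n^c]=x<0$. The left side is continuous in $c$. It tends to infinity with $c$, because $\rho=\kappa_rk\mu_0<\kappa_r$ and hence $\max Z>H^2$. Its infimum over $c\ge x$ thus exceeds $|x|(1+\kappa_r)^{-n}$.
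\end{proof}

\subsection{The Cram\'er-Lundberg model}

Return to continuous time, with $b=\kappa_r\mu_0$, $\Sigma=\sigma_0^2$ and $H^2=e^{\rho T}$. Let $\mathcal C$ be the class of models in which $-M$ is a compensated compound Poisson process with positive claims, mean rate $\mu_0$ and variance rate $\sigma_0^2$. For a prudent insurer, that is, one whose marginal utility is convex, this small class is as unfavourable as the class of all models.

\begin{theorem}\label{th.CL}
Let $U:\R\to\R$ be nondecreasing, concave and differentiable, with $U'(\infty)=0$. Suppose that $U'$ is convex and has smallest Lipschitz constant $\vartheta\in(0,\infty)$. Let $m$ be the unique solution of $m=x+(H^2-1)U'(m)/\vartheta$. Then, for $V(X)=\E U(X)$,
\[
\inf_{\MM\in\mathcal C}\ \sup_{u\in\mathcal A(\MM)}\E U(X^u(T))=\Phi=U(m)-\frac{(H^2-1)U'(m)^2}{2\vartheta}.
\]
The MMV strategy with $c=x+H^2U'(m)/\vartheta$ guarantees this value. It corresponds to the risk aversion $\theta=\vartheta/U'(m)$.
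\end{theorem}

\begin{proof}
Let $p=U'(m)$, so that $c=m+p/\vartheta$. Denote the claimed value by $\Phi_0$. The Lipschitz bound gives
\[
U(y)\ge U(m)+p(y-m)-\frac\vartheta2(y-m)^2=U(m)+\frac{p^2}{2\vartheta}-\frac\vartheta2(y-c)^2 .
\]
Hence $\Psi(c)\ge\Phi_0$. By Lemma \ref{le.guarantee}, the infimum over $\mathcal C$ is at least $\Phi$, and $\Phi\ge\Phi_0$. If $p=0$, then $\Phi_0=\sup U$ and we are done. Assume $p>0$.

For large $h$, let claims of sizes $h$ and $1/h$ arrive at the positive rates
\[
\lambda_h=\frac{\sigma_0^2-\mu_0/h}{h^2-1},\qquad\lambda_h'=h(\mu_0-h\lambda_h).
\]
This model is in $\mathcal C$. Let $Z_h=e^{-k\mu_0T}\prod_i(1+kz_i)$, where the $z_i$ are the claims up to time $T$. It is the terminal value of the solution of $dY=-kY_-dM$, $Y(0)=1$. So $\E Z_h^2=H^2$ and $\E[Z_hX^u(T)]=x$.

The probability of a large claim tends to zero, and so does the mean rate $h\lambda_h$ of large claims. The stochastic exponential generated by the compensated small claims has mean one and second moment $\exp(k^2T\lambda_h'/h^2)\to1$. Thus $Z_h\to1$ in probability.

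The conjugate $\widetilde U(z)=\sup_y\{U(y)-yz\}$ is finite and continuous on $(0,\infty)$. Convexity of $U'$ gives $U(y)/y^2\to-\vartheta/2$ as $y\to-\infty$. Hence $\widetilde U(z)=z^2/(2\vartheta)+o(z^2)$ as $z\to\infty$. Since $Z_h\ge e^{-k\mu_0T}$ and $\E Z_h^2=H^2$, the variables $\widetilde U(pZ_h)-p^2Z_h^2/(2\vartheta)$ are uniformly integrable. Therefore
\[
\sup_u\E U(X^u(T))\le px+\E\widetilde U(pZ_h)\longrightarrow px+\widetilde U(p)+\frac{(H^2-1)p^2}{2\vartheta}.
\]
As $\widetilde U(p)=U(m)-pm$, the limit equals $\Phi_0$.
\end{proof}

\section{Numerical examples}

We use the general models of Section 2 with the data of the experiment in \cite{lgt}. The horizon is $T=3$, the stock has excess return $0.07$ and volatility $0.2$, and $\kappa_r=0.15$. There are on average five claims a year, exponentially distributed with mean $0.1$. Then $\mu_0=0.5$, $\sigma_0^2=0.1$, $\rho=0.17875$ and $H^2\approx1.710$.

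\begin{example}{\bf (expected deficit)}
Let $V(X)=-\E(l-X)^+$ with $l>x$, and put $a=\sqrt{(l-x)^2+H^2\Gamma}$. The optimal target and the smallest worst-case deficit are
\[
c=l+a,\qquad-\Phi=\frac{l-x+a}{2H^2}.
\]
\end{example}

Indeed, $(l-y)^+\le(c-y)^2/(4a)$ for all $y$, and $r(c)^2/(4a)$ is the stated deficit. Conversely, let $Z\in\ZZ$ take the values $0$ and $\eta^2$, so that $\|Z\|=\eta\ge H$. In $\MM_Z$ every strategy has a deficit of at least $(l-B(\eta))/\eta^2$. The maximum over $\eta$ is attained and equals the stated deficit, so the game has a saddle point. The formula is a dynamic version of the bound of \cite{scarf}.

If $\delta=0$, then $c-x=2(l-x)$: the insurer should aim twice as far as its goal. With the data above, this reduces the worst-case deficit to about $0.585(l-x)$. The MMV strategy with $\theta=2$ is minimax for the goal $l\approx x+0.427$.

\begin{example}{\bf (spectral criteria)}
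Let $V(X)=\int_0^1q_X\phi\,du$ with $\|\phi\|>H$. Then
\[
c=x+H^2\sqrt{\frac{\Gamma}{\|\phi\|^2-H^2}},\qquad\Phi=x-\sqrt{\Gamma(\|\phi\|^2-H^2)} .
\]
\end{example}

This follows by maximizing $\Psi(c)=c-\|\phi\|r(c)$. The model $\MM_\phi$ is least favourable, because there $V(X^\pi(T))\le\E[Y(T)X^\pi(T)]\le B(\|\phi\|)=\Phi$. For expected shortfall at the level $1\%$ we have $\|\phi\|^2=100$. With the data above and constant $\delta$, $\Gamma\approx2.322\,\delta$. The capital which makes the insurer acceptable in every model is about $15.1\sqrt\delta$, against $17.2\sqrt\delta$ for $\pi=0$.

Finally, for exponential claims with annual frequency $\lambda$ we have $\sigma_0^2/\mu_0^2=2/\lambda$. With $\kappa_r=0.15$, the condition of Theorem \ref{th.renewal}(i) holds for annual renewals as soon as $\lambda\ge14$.

\section{Conclusion}

When only the conditional means and covariances of the risks are known, MMV strategies achieve the minimax value for all preferences satisfying Assumptions \ref{as.pref} and \ref{as.crit}. This justifies the explicit feedback rules of the MV literature without quadratic utility or Gaussian risks. Conversely, the value of a concave cash-additive preference is determined by two moments in regular models exactly when its penalty is a function of the Gini index $C(Q\|P)$.

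We have assumed deterministic local moments and convex acceptance sets. Random coefficients and criteria such as value-at-risk are not covered. For nonnegative claims with continuous rebalancing, we have treated only the prudent utilities of Theorem \ref{th.CL}, and the general case remains open.

\begin{appendices}

\section{Proof of Theorem \ref{th.embed}}

Put
\[
a(t,y)=\rho(t)y^2+\gamma(t)^2,\qquad F(t,y)=\Lambda(t)y^2+\int_t^T\Lambda\gamma^2ds .
\]
Then $\partial_tF=-\Lambda a$ almost everywhere, and $F(t,y)\ge F(T,y)=y^2$. For a law $p$ on $[0,\infty)$, let $m(p)$ be its mean and $w(p)$ its second moment. We call $p$ \emph{$t$-balanced} if $w(p)=F(t,m(p))$. The law $\mu$ is $0$-balanced, and a $T$-balanced law is a point mass. We shall construct the conditional law of $Y(T)$ as a martingale of balanced laws.

\begin{lemma}\label{le.finite}
Let $p_0$ be $t_0$-balanced, with a finite support of at least two points. There is a purely discontinuous martingale $p(t)$, $t_0\le t\le T$, with values in the laws on this support, such that $p(t_0)=p_0$ and $p(t)$ is $t$-balanced. The process $Y=m(p)$ satisfies
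\[
d\langle Y\rangle=a(t,Y_-)\,dt,\qquad dp=h\,dY,\qquad\Delta Y\in\{0,J\}.
\]
Here $h$ and $J$ are bounded and predictable, and $Y_-+J$ lies in the convex hull of the support.
\end{lemma}

\begin{proof}
Let $z_-<z_+$ be the extreme atoms of $p_0$, and let $m_0=m(p_0)\in(z_-,z_+)$. Define the quadratic polynomial
\[
G_t(y)=F(t,y)-(z_-+z_+)y+z_-z_+ .
\]
For a $t$-balanced law $p$ on $[z_-,z_+]$,
\begin{equation}\label{interior}
-G_t(m(p))=I(p):=\int(z-z_-)(z_+-z)\,p(dz)\ge0 .
\end{equation}
A law on $\{z_-,z_+\}$ is $t$-balanced if and only if its mean is a root of $G_t$.

We have $G_t(z_\pm)\ge0$ and $G_{t_0}(m_0)\le0$. Also $G_t(y)$ is nonincreasing in $t$, and strictly decreasing for $y>0$. Therefore
\[
G_t(y)=\Lambda(t)(y-y_-(t))(y-y_+(t)),\qquad z_-\le y_-(t)\le m_0\le y_+(t)\le z_+ .
\]
The width $\ell=y_+-y_-$ is continuous, nondecreasing, and positive for $t>t_0$. Where $\ell>0$, the roots are locally absolutely continuous, and implicit differentiation gives
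\begin{equation}\label{roots}
y_\pm'(t)=\pm\,a(t,y_\pm(t))/\ell(t).
\end{equation}

\emph{Step 1: the two-state chain.} Start at a time $s$ with $\ell(s)>0$, from $y_+(s)$ or $y_-(s)$. Let $Y$ follow its current root and jump to the other root with the bounded intensity $a(t,Y_-)/\ell(t)^2$. By \eqref{roots}, the drift compensates the jumps. So $Y$ is a purely discontinuous martingale, and $d\langle Y\rangle=a\,dt$. Let $p(t)$ be the law on $\{z_-,z_+\}$ with mean $Y(t)$. It is $t$-balanced. It is also an affine function of $Y(t)$, so $h$ is constant.

\emph{Step 2: two atoms.} If $p_0$ has two atoms, then $m_0$ is a root of $G_{t_0}$. If $\ell(t_0)>0$, Step 1 proves the lemma.

Suppose $\ell(t_0)=0$. For $s>t_0$, consider the unique law on $\{y_-(s),y_+(s)\}$ with mean $m_0$. The transitions of the chain preserve means, so they carry these laws into one another. By Kolmogorov's extension theorem there is a chain on $(t_0,T]$ with these marginals. Since $\ell(t)\to0$ as $t\downarrow t_0$, it extends right-continuously by $Y(t_0)=m_0$. It is a bounded martingale on $[t_0,T]$. Its continuous martingale part is constant on each $[s,T]$ with $s>t_0$, and hence vanishes. The other assertions follow from Step 1.

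\emph{Step 3: more atoms.} We use induction on the number of atoms. Now $I(p_0)>0$, so $y_-(t_0)<m_0<y_+(t_0)$. Let $\nu(t)$ be the law on $\{z_-,z_+\}$ with mean $y_+(t)$. Consider the ordinary differential equation
\[
\bar p'=\lambda\,(\bar p-\nu),\qquad\lambda=\frac{a(t,m)}{(y_+-m)^2},\qquad m=m(\bar p),\qquad\bar p(t_0)=p_0 .
\]
It has a unique absolutely continuous solution as long as $m<y_+$, and it preserves the total mass. We stop it at $T$, or earlier if the mass of $z_-$ or $z_+$ reaches zero.

Let $e=w(\bar p)-F(t,m)$. We have $m'=\lambda(m-y_+)$ and $w(\bar p)'=\lambda(w(\bar p)-F(t,y_+))$. Hence
\[
e'=\lambda\Big[e+\Lambda(m^2-y_+^2)+\Lambda(y_+-m)^2-2\Lambda m(m-y_+)\Big]=\lambda e .
\]
So $e\equiv0$, and $\bar p(t)$ stays balanced. The masses of the interior atoms are nondecreasing, so \eqref{interior} gives
\[
\Lambda\,(m-y_-)(y_+-m)=I(\bar p)\ge I(p_0),\qquad y_+-m\ge\frac{I(p_0)}{H^2(z_+-z_-)} .
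\]
Thus $\lambda$ is bounded, and the solution exists up to the stopping point $\tau\le T$. If $\tau<T$, then $\bar p(\tau)$ has fewer atoms than $p_0$. It still has at least two, because a point mass at an interior atom $z>0$ is not balanced before $T$.

Let $p$ follow $\bar p$ and jump to $\nu(t)$ with intensity $\lambda(t)$. After this jump, let it follow the chain of Step 1. If there is no jump by time $\tau<T$, continue from $(\tau,\bar p(\tau))$ by the induction hypothesis. During the first phase, the drift $\lambda(\bar p-\nu)$ compensates the jump $\nu-\bar p$, and
\[
d\langle Y\rangle=\lambda(y_+-m)^2dt=a\,dt,\qquad J=y_+-m,\qquad h=\frac{\nu-\bar p}{y_+-m}.
\]
There are finitely many phases, so $h$ is bounded.
\end{proof}

\begin{lemma}\label{le.approx}
Let $\mu$ be a law on $[0,\infty)$ with mean $1$ and finite positive variance. There are laws $\mu_n$ with finite support in $(0,\infty)$ and the same first two moments, whose quantile functions converge in $\LL$ to that of $\mu$.
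\end{lemma}

\begin{proof}
Let $Z\sim\mu$, and let $\mathcal G_n$ be finite $\sigma$-fields increasing to $\sigma(Z)$. The variables $Z_n=1+(1-\frac1n)(\E[Z|\mathcal G_n]-1)$ are positive, have mean $1$ and smaller variance, and converge to $Z$ in $\LL$. Fix a two-point law on $(0,\infty)$ with mean $1$ and variance greater than $\Var Z$. Mix it with the law of $Z_n$, using the weight which restores the variance. This weight tends to zero, so the resulting laws $\mu_n$ converge weakly to $\mu$. Their second moments equal that of $\mu$, so the quantile functions converge in $\LL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.embed}]
Suppose first that $\mu$ has finite support. It has at least two atoms, since $H>1$. Apply Lemma \ref{le.finite} with $t_0=0$ and $p_0=\mu$. Then $p(T)$ is the point mass at $Y(T)$, and $\E p(T)=\mu$. So $Y(T)\sim\mu$. Integrating $f$ against $dp=h\,dY$ gives (i). The purely discontinuous martingales $[Y]-\langle Y\rangle$ and $\int J\,dY$ have the same jumps, which gives (ii).

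For general $\mu$, let $Y_n$ be the martingales just constructed for the laws $\mu_n$ of Lemma \ref{le.approx}. Keep $Y_n$ and $F(\cdot,y)$ constant after $T$. By Doob's inequality, $\E\sup_tY_n(t)^2$ is bounded in $n$. The paths of $\langle Y_n\rangle$ are therefore Lipschitz, with constants bounded in mean. So the sequence $\langle Y_n\rangle$ is tight and all its limits are continuous. Square-integrable martingales with a fixed initial value and with this property form a tight sequence in the Skorokhod space \citep[Theorem VI.4.13]{js}.

Let $Y$ be a limit in law of a subsequence. It is nonnegative, starts at $1$, and is constant on $[T,\infty)$ with law $\mu$. The variables $Y_n(T)^2$ are uniformly integrable, and $Y_n(t)^2\le\E[Y_n(T)^2|\mathcal F_t]$. Hence the martingales $Y_n(t)$ and $F(t,Y_n(t))$ are uniformly integrable, jointly in $n$ and $t$. Under this condition the martingale property passes to limits in law \citep[Proposition IX.1.12]{js}. So $Y$ and $F(t,Y(t))$ are martingales in the usual augmentation of the filtration of $Y$. Finally,
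\[
d\big(Y(t)^2\big)=\Lambda(t)^{-1}dF(t,Y(t))+a(t,Y(t))\,dt,
\]
which gives $d\langle Y\rangle=a(t,Y_-)\,dt$.
\end{proof}

\end{appendices}

\end{document}
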